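\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,lmodern}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\spn}{span}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\independent}{\perp\!\!\!\perp}

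\title{Finite Log-Linear Models with Rational Maximum Likelihood Estimators Are Binomial Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decomposable graphical models have maximum likelihood estimators that are rational functions of the counts, and so do certain tables with structural zeros. We determine every finite log-linear model with this property. For arbitrary positive cell weights and an integer-valued sufficient statistic, we prove that three conditions are equivalent: the estimator is rational; the covariance matrix of the statistic is a rational function of its mean; and the statistic is an affine image of a \emph{binomial chain}. In such a chain each coordinate is conditionally binomial, with a free success probability and a number of trials that is affine in the earlier coordinates. For binary statistics with any pattern of structural zeros, every coordinate of the chain is a single bit. For interactions of a binary vector with full support, the models with rational estimators are exactly those assembled one bit at a time from the group intersections of the binary expansion group intersection network (BEGIN). The theorem also classifies toric patches with rational linear precision in every dimension. The key devices are a deformation of the complement of the zeros of the partition function and a counting argument for \emph{tiling systems}.
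\end{abstract}

\section{Introduction}
Explicit estimation is a principal attraction of decomposable graphical models. Their fitted probabilities are ratios of marginal counts, and their inverse covariance matrices are sums of local terms. Most log-linear models have no such formulas. The search for the exceptions, especially among tables with structural zeros, goes back at least to \citet{haberman1974} and \citet{bishop1975}.

This paper starts from the work of \citet{zhou2026}, who characterize conditional independence of binary vectors through the covariances of their interactions. Their \emph{binary expansion group intersection network} (BEGIN) allows empty cells. It regards bits as atoms, and conditional independence statements indexed by intersections of interaction groups as molecules. Some assemblies of molecules, such as Markov chains, have explicit estimators, while others, such as the four-cycle, do not. This suggests a converse question. If a model has an explicit estimator, must it decompose into bits, whatever its interactions and its structural zeros? We take ``explicit'' to mean that the maximum likelihood estimator (MLE) is a rational function of the counts.

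Answers are known for particular classes. An undirected graphical model has a rational MLE exactly when it is decomposable \citep{geiger2006}. A two-way quasi-independence model has one exactly when its bipartite graph is doubly chordal \citep{coons2021}. In general, a rational MLE is a product of powers of linear forms \citep{kapranov1991,huh2014,duarte2021}, but that description does not say which log-linear models occur.

The same problem arises in geometric modeling. \citet{garcia2010} showed that a toric patch has rational linear precision exactly when the associated log-linear model has a rational MLE. Such patches were classified in dimension two by \citet{bothmer2010}. \citet{clarke2020} studied their structure in higher dimensions, and \citet{davies2023} constructed families from staged trees. To our knowledge, no classification was available in any dimension greater than two.

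This paper makes three contributions, all for finite sample spaces and positive cell weights.
\begin{enumerate}[(i)]
\item Theorem~\ref{thm:main} classifies the log-linear models with integer-valued statistics and rational MLE, in every dimension. They are the binomial chains. They are also the models whose covariance matrix is a rational function of the mean.
\item Corollary~\ref{cor:bits} shows that when the statistics are binary, the chain consists of single bits. This covers all hierarchical models and all models of binary interactions, with arbitrary structural zeros.
\item Corollary~\ref{cor:begin} shows that, under full support, a set of binary interactions has a rational MLE exactly when it is assembled one bit at a time from BEGIN molecules.
\end{enumerate}

That binomial chains have rational estimators is elementary. The content lies in the converse, where no graph, ordering or conditional independence is given. These have to be recovered from the existence of a formula.

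Section~\ref{sec:main} states the results and gives examples. Section~\ref{sec:poly} presents the underlying theorem on polynomials and the main ideas of its proof. Section~\ref{sec:discussion} contains brief remarks. All proofs are in the supplementary material that follows.

\section*{Notation}
For a binary vector $\bX\in\{\pm1\}^p$, $\langle\bX\rangle$ is the multiplicative group generated by its coordinates, and its elements are called \emph{interactions}. A bar denotes a sample mean. For a lattice $M$, we write $M_\RR$ and $M_\CC$ for the associated vector spaces, $N$ for the dual lattice, $\TT=\Hom(M,\CC^*)$ for the torus and $\TT_+=\Hom(M,\RR_{>0})$ for its positive part. The value of $x\in\TT$ at $a\in M$ is the monomial $x^a$. Elements of $N$ are called \emph{forms}. The relative interior of a cone $C$ is $C^\circ$.

\section{Main Results}\label{sec:main}
\subsection{Characterization of Rational Estimators}
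Let $\cX$ be a finite set of cells with weights $w(\omega)>0$. Let $\bT:\cX\to\ZZ^d$ be a statistic whose values affinely span $\RR^d$. The \emph{log-linear model} is the family
\[
p_\theta(\omega)\propto w(\omega)\exp\{\theta^\top\bT(\omega)\},\qquad\theta\in\RR^d.
\]
Structural zeros are represented by omitting cells from $\cX$. For any vector of positive counts, the MLE is the unique member of the model with $\Eb\bT=\bar\bT$. We call the MLE \emph{rational} if the fitted probabilities are rational functions of the counts.

\begin{definition}
A \emph{binomial chain} is a family of laws of $\bY=(Y_1,\ldots,Y_d)$ given by
\[
Y_j\mid Y_1,\ldots,Y_{j-1}\ \sim\ \Bin\bigl(m_j(Y_1,\ldots,Y_{j-1}),\,\pi_j\bigr),\qquad j=1,\ldots,d,
\]
where $(\pi_1,\ldots,\pi_d)$ ranges over $(0,1)^d$. Each $m_j$ is a fixed affine function with integer coefficients that is nonnegative, and not identically zero, on the support of $(Y_1,\ldots,Y_{j-1})$.
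\end{definition}

\begin{theorem}\label{thm:main}
For a log-linear model as above, the following statements are equivalent.
\begin{enumerate}[(a)]
\item The MLE is rational.
\item $\Cov_\theta(\bT)$ is a rational function of $\Eb_\theta\bT$.
\item There is an invertible affine transformation $\bY$ of $\bT$ whose laws under the model form a binomial chain.
\end{enumerate}
In that case $\hat\pi_j=\bar Y_j/m_j(\bar\bY)$. With $e_j$ the $j$th unit vector and $b_j\in\RR^d$ the gradient of $m_j$,
\begin{equation}\label{eq:precision}
\Cov(\bY)^{-1}=\sum_{j=1}^d\frac{(e_j-\pi_jb_j)(e_j-\pi_jb_j)^\top}{\pi_j(1-\pi_j)\,m_j(\Eb\bY)}.
\end{equation}
\end{theorem}

Equation~\eqref{eq:precision} has the same form as the Cholesky factorization of the precision matrix of a Gaussian directed graphical model. The parents of $Y_j$ are the coordinates that enter $m_j$. Thus, among finite log-linear models, a rational covariance always comes from a recursive system of linear regressions.

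The theorem determines both the support and the weights of $\bY$. The support is the set of lattice points of the polytope
\[
\{y\in\RR^d:\ 0\le y_j\le m_j(y_1,\ldots,y_{j-1})\text{ for all }j\},
\]
and the weights are $\prod_j\binom{m_j(y)}{y_j}$, up to a constant and a change of $\theta$. By the correspondence of \citet{garcia2010}, this lists all toric patches with rational linear precision. The same polytopes appear in the classification by \citet{nakajima1986} of toric singularities that are complete intersections; see also \citet{dais2001}. Our proof does not use that classification.

\subsection{Binary Interactions}
\begin{corollary}\label{cor:bits}
Suppose that every coordinate of $\bT$ takes two values. Then the MLE is rational if and only if Theorem~\ref{thm:main}(c) holds with every $m_j$ equal to $0$ or $1$ on the support. In that case $\bY\in\{0,1\}^d$.
\end{corollary}

Such a model behaves like a questionnaire with skip rules. Earlier answers determine, through an affine function, whether question $j$ is asked. If it is asked, its answer is a fresh coin flip.

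With full support, the skip rules must come from groups. Let $\bX\in\{\pm1\}^p$, and let $\cI\subseteq\langle\bX\rangle$ contain $1$ and generate $\langle\bX\rangle$. Write $\cE(\cI)$ for the set of strictly positive probability mass functions on $\{\pm1\}^p$ whose logarithms lie in the linear span of $\cI$.

\begin{corollary}\label{cor:begin}
The following statements are equivalent.
\begin{enumerate}[(a)]
\item $\cE(\cI)$ has a rational MLE.
\item There are generators $V_1,\ldots,V_p$ of $\langle\bX\rangle$ and subgroups $K_1,\ldots,K_p$ such that
\[
\cI_0=\{1\},\qquad K_j\subseteq\cI_{j-1},\qquad\cI_j=\cI_{j-1}\cup V_jK_j,\qquad\cI_p=\cI.
\]
\end{enumerate}
In that case $\cE(\cI)$ consists of the strictly positive laws with $V_j\independent(V_1,\ldots,V_{j-1})\mid K_j$ for all $j$.
\end{corollary}

The $j$th statement is the BEGIN molecule of the intersection $\langle V_j,K_j\rangle\cap\langle V_1,\ldots,V_{j-1}\rangle=K_j$. In matroid terms, the sets in (b) are built by gluing binary projective geometries along projective geometries, a construction studied by \citet{douthitt2023}.

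\subsection{Examples}
\begin{enumerate}
\item \textbf{A binary Markov chain.} For a chain $A_1,\ldots,A_k$, take the indicator of $\{A_1=1\}$, followed by the indicators of $\{A_j=a,A_{j+1}=1\}$ for $j<k$ and $a=\pm1$. The number of trials for the latter is the indicator of $\{A_j=a\}$, which is affine in earlier coordinates. This gives a binomial chain of $2k-1$ bits.

\item \textbf{Structural zeros.} Let $\cX$ consist of the $0/1$ strings with no two adjacent ones, let $w=1$, and let $\bT$ be the string itself. This is a binomial chain with $m_1=1$ and $m_j=1-Y_{j-1}$. Hence $\hat\pi_j=\bar Y_j/(1-\bar Y_{j-1})$ for $j\ge2$.

\item \textbf{Two counts.} For $d=2$ we have $Y_1\sim\Bin(k,\pi_1)$ and $Y_2\mid Y_1\sim\Bin(a+bY_1,\pi_2)$. The supports are the triangles, rectangles and trapezoids found by \citet{bothmer2010}.

\item \textbf{The four-cycle.} For the Ising model on a four-cycle, every subgroup contained in $\cI$ has order at most four. Under Corollary~\ref{cor:begin}(b), flipping $V_p$ alone would change at most two elements of $\cI$. But every nontrivial flip of the four spins changes at least three. This recovers the known fact that the MLE is not rational.
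\end{enumerate}

\section{Partition Functions and Tiling Systems}\label{sec:poly}
Let $M$ be a lattice of rank $n\ge1$. We consider Laurent polynomials
\[
Z(x)=\sum_{a\in A}w_ax^a
\]
with nonzero real coefficients, such that $A$ spans $M_\RR$ and some form $h$ equals $1$ on $A$. Let $P$ be the convex hull of $A$, and let $C$ be the cone over $P$. Put $M_0=M\cap\ker h$, and let $S$ be the monoid of forms that are nonnegative on $C$. The \emph{mean map} is
\[
\mu_Z:\TT\to M_\CC,\qquad\mu_Z(x)=\sum_{a\in A}w_ax^a\,a.
\]

\begin{definition}
The polynomial $Z$ is \emph{positive} if $Z(x)\ge c\max_{a\in A}x^a$ on $\TT_+$ for some $c>0$. It is \emph{admissible} if it is positive and $\mu_Z$ is birational. The inverse of a birational mean map is written $x(\mu)$.
\end{definition}

We allow some coefficients to be negative because the proof passes to factors of $Z$.

\begin{definition}
For $n=1$, a \emph{chain polynomial} is a monomial with a positive coefficient. For $n\ge2$, it is a polynomial
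\begin{equation}\label{eq:step}
Z(x)=\sum_aw_a^-\,x^a\,(1+cx^\alpha)^{m(a)},
\end{equation}
where $M=M^-\oplus\ZZ\alpha$, $h(\alpha)=0$, $c>0$, $Z^-=\sum_aw_a^-x^a$ is a chain polynomial on $M^-$, and $m$ is a nonzero form on $M^-$ that is nonnegative on the support of $Z^-$.
\end{definition}

\begin{theorem}\label{thm:poly}
Every admissible polynomial is a chain polynomial.
\end{theorem}

Positivity cannot be dropped. The polynomial $x^2+y^2+z^2-2xy-2yz-2zx$ has a birational mean map \citep{bothmer2010}, and it is not a chain polynomial. The following structure is what produces the step \eqref{eq:step}.

\begin{definition}
A \emph{tiling system} for an admissible $Z$ consists of finite families $(u_i)$ and $(v_j)$ in $S\setminus\{0\}$, together with identities
\[
v_j=\sum_ip_{ji}u_i=\sum_iq_{ji}u_i
\]
with nonnegative integer coefficients, such that the following hold.
\begin{enumerate}
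\item[(T1)] The map $\mu\mapsto(u_i(\mu))_i$ is a bijection from $C$ onto the nonnegative real solutions $t$ of the equations $\sum_ip_{ji}t_i=\sum_iq_{ji}t_i$.
\item[(T2)] For some $\lambda\in\TT$ and all $a\in M$,
\[
x(\mu)^a=\lambda^a\prod_iu_i(\mu)^{u_i(a)}\Big/\prod_jv_j(\mu)^{v_j(a)}.
\]
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:tiling}
If $n\ge2$ and an admissible $Z$ has a tiling system, then $Z$ has the form \eqref{eq:step}, with $Z^-$ the sum of the terms of $Z$ on some facet of $C$.
\end{proposition}

The $u_i$ will count tiles, and the $v_j$ will count joints between tiles. Condition (T2) forces every connected assembly of tiles to be a tree, and a leaf supplies the last coordinate of the chain. The conclusion is related to the decomposition of complete intersection semigroups by \citet{fischer1997}.

It remains to construct a tiling system, which we do by induction on the volume and dimension of $P$. The limits of the model at the vertices of $P$ supply local identities. When $Z$ is irreducible, a deformation argument shows that the local identities suffice. When $Z$ factors, the Cayley trick \citep{gkz1994} gives an admissible polynomial of smaller volume, whose tiling system can be restricted to one for $Z$.

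\section{Discussion}\label{sec:discussion}
For finite log-linear models, a rational MLE, a rational covariance function and a sequential description by coin flips are the same property. In the binary setting, this confirms the role of bits as atoms for all models with rational estimators, including those with structural zeros.

Several questions remain. We do not treat estimators that require radicals, nor families with infinite support, where negative binomial and Poisson steps also occur. We also do not address the computational cost of finding a binomial chain from a compact description of a large table, or the selection of a chain from data.

\appendix
\section*{Supplementary Material: Proofs}
We use standard facts about toric varieties \citep{cox2011}. The two other results that we quote are stated where they are needed, in Sections~\ref{s:tiling} and~\ref{s:reducible}.

\section{Proofs of Theorem~\ref{thm:main} and the Corollaries}
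In this section we assume Theorem~\ref{thm:poly}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that (c) holds. The conditional law of the cell given $\bY$ does not depend on the parameter. The likelihood of $\bY$ is a product of binomial likelihoods, and it is maximized at $\hat\pi_j=\bar Y_j/m_j(\bar\bY)$. This gives (a). The residuals $Y_j-\pi_jm_j(\bY)$ are martingale differences with variances $\pi_j(1-\pi_j)m_j(\Eb\bY)$, which gives \eqref{eq:precision}. Since $\pi_j=\Eb Y_j/m_j(\Eb\bY)$, statement (b) follows.

For the converses, let $A$ be the set of vectors $(1,\bT(\omega))$, and let $M$ be the lattice that $A$ generates. Let $w_a$ be the total weight of the cells that map to $a$. Then $Z$ is positive. We show that each of (a) and (b) makes $\mu_Z$ birational.

Assume (a). For positive counts $c_\omega$, the fitted counts are $w(\omega)x^{(1,\bT(\omega))}$, where $x\in\TT_+$ solves
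\[
\mu_Z(x)=\mu:=\sum_\omega c_\omega(1,\bT(\omega)).
\]
Since $A$ generates $M$, the point $x$ is a rational function of the counts. It depends on them only through $\mu$. Hence $\mu_Z$ has a rational right inverse, and so it is birational.

Assume (b). On $\TT_+$, the Jacobian of $\mu_Z$ with respect to $\log x$ is $Z$ times the second-moment matrix of $(1,\bT)$. It is therefore an invertible rational function of $\mu_Z(x)$, and this identity extends to $\TT$. Thus any two local inverses of $\mu_Z$ near a general point have the same logarithmic differential. They differ by multiplication by a constant $\zeta\in\TT$, and $\mu_Z(\zeta x)=\mu_Z(x)$ identically. Comparing coefficients gives $\zeta^a=1$ for $a\in A$, so $\zeta=1$. Again $\mu_Z$ is birational.

By Theorem~\ref{thm:poly}, $Z$ is a chain polynomial. Iterating \eqref{eq:step} gives a basis $a_0,\alpha_1,\ldots,\alpha_d$ of $M$ in which the coefficient at $a_0+\sum_jy_j\alpha_j$ is proportional to $\prod_j\binom{m_j(y)}{y_j}c_j^{y_j}$. Let $(1,\bY)$ be the coordinates of $(1,\bT)$ in this basis. The binomial chain with these $m_j$ has the same base weights, and its natural parameters are
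\[
\log\frac{\pi_k}{1-\pi_k}+\sum_{j>k}(b_j)_k\log(1-\pi_j),\qquad k=1,\ldots,d.
\]
This triangular map sends $(0,1)^d$ onto $\RR^d$, which proves (c).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:bits}]
Suppose that $m_j(y)\ge2$ at a support point $y$. Then the support of $\bY$ contains the collinear points $(y_1,\ldots,y_{j-1},s,0,\ldots,0)$ for $s=0,1,2$. But the values of $\bT$ are vertices of a box, and no three of those are collinear.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:begin}]
Consider first one step of (b). Suppose that $\cI=\cI'\cup VK$, where $\cI'$ generates a subgroup $H$ of index two, $V\notin H$, and $K\subseteq\cI'$ is a subgroup. Members of $\cE(\cI)$ are proportional to $\exp(f+Vg)$ with $f\in\spn\cI'$ and $g\in\spn K$. Since $\spn K$ contains every function of $K$, it contains $\log\cosh g$. So $\cE(\cI)$ consists of all products of a marginal law in $\cE(\cI')$ and an arbitrary positive conditional law of $V$ given $K$. The likelihood factors accordingly, and $\cE(\cI)$ has a rational MLE exactly when $\cE(\cI')$ does. By induction, (b) implies (a) and the final assertion.

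Assume (a), and let $\bT$ list the elements of $\cI\setminus\{1\}$. Take $\bY$ from Corollary~\ref{cor:bits}, and let $\alpha$ be the change in $\bT$ when $Y_d$ alone increases by one. Then $Y_d(\omega)=1$ exactly when $\bT(\omega)-\alpha$ is a value of $\bT$. Choose such an $\omega$, and write $\bT(\omega)-\alpha=\bT(\omega\gamma)$ with $\gamma\in\{\pm1\}^p$.

The support of $\alpha$ is $D=\{W\in\cI:W(\gamma)=-1\}$. For any cell $\eta$, the vector $\bT(\eta)-\alpha$ has entries $\pm1$ only if $W(\eta)=W(\omega)$ for all $W\in D$, and in that case it equals $\bT(\eta\gamma)$. Writing $G=\langle D\rangle$, we obtain
\[
Y_d=\frac1{|G|}\sum_{W\in G}W(\omega)\,W.
\]
Since $Y_d\in\spn\cI$, it follows that $G\subseteq\cI$.

Put $H=\{W\in\langle\bX\rangle:W(\gamma)=1\}$, $K=G\cap H$ and $\cI'=\cI\cap H$, and choose $V\in D$. Then $D=VK$. The set $\cI'\cup\{V\}$ generates $\langle\bX\rangle$, so $\cI'$ generates $H$. This is one step of (b), and induction on $p$ completes the proof.
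\end{proof}

\section{Faces and Vertex Figures}
The first lemma is the Horn uniformization of \citet{kapranov1991} and \citet{huh2014}. For positive coefficients, Lemma~\ref{lem:faces}(a) and the inheritance by faces are due to \citet{duarte2021} and \citet{coons2021}. We give proofs that cover our larger class.

\begin{lemma}\label{lem:horn}
If $\mu_Z$ is birational, there are $\lambda\in\TT$ and a unique finite set $B$ of nonzero, pairwise nonproportional forms, called the \emph{rows}, such that
\begin{equation}\label{eq:horn}
x(\mu)^a=\lambda^a\prod_{\ell\in B}\ell(\mu)^{\ell(a)}\quad(a\in M),\qquad\sum_{\ell\in B}\ell=h.
\end{equation}
If no row vanishes at $\mu$, then $x(\mu)$ is the only preimage of $\mu$.
\end{lemma}

\begin{proof}
We have $dZ=\langle\mu_Z(x),d\log x\rangle$ and $Z=h\circ\mu_Z$. Hence
\[
\langle\mu,d\log x(\mu)\rangle=dh(\mu).
\]
For an irreducible polynomial $f$ on $M_\CC$, define $\ell_f\in N$ by $\ell_f(a)=\ord_fx(\mu)^a$. The left side above equals $\ell_f(\mu)\,df/f$ plus a form that is regular along $f=0$, and the right side has no poles. So $f$ divides $\ell_f$. Thus $f$ is proportional to $\ell_f$ whenever $\ell_f\ne0$, which gives the product formula and its uniqueness. Substituting the formula gives $\sum_\ell d\ell=dh$. Finally, the identity $x(\mu_Z(x))=x$ holds wherever no row vanishes at $\mu_Z(x)$.
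\end{proof}

For a face $F$ of $C$, let $h_F$ be the sum of the rows that vanish on $F$. For $F\neq\{0\}$, let $Z_F$ be the sum of the terms of $Z$ on $F$, regarded as a polynomial on $M\cap\spn F$.

\begin{lemma}\label{lem:faces}
Let $Z$ be admissible.
\begin{enumerate}[(a)]
\item No row vanishes on $C^\circ$, and $x(C^\circ)\subseteq\TT_+$.
\item Each $Z_F$ is admissible, and its inverse is obtained by restricting \eqref{eq:horn} to $a$ and $\mu$ in the span of $F$. The primitive inner normal of each facet of $C$ is a row.
\item For every face $F$, the form $h_F$ is positive on $C\setminus F$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Write $\mu\in C^\circ$ as $\sum_a\beta_aa$ with all $\beta_a>0$. By positivity, for $\theta\in N_\RR$,
\[
\theta(\mu)-Z(e^\theta)\le\sum_a\bigl(\beta_a\theta(a)-c'e^{\theta(a)}\bigr)
\]
with $c'>0$. The right side tends to $-\infty$ as $\theta\to\infty$, locally uniformly in $\mu$. A maximizer of the left side is a preimage of $\mu$ in $\TT_+$, and it is locally bounded. By Lemma~\ref{lem:horn}, it equals $x(\mu)$ wherever no row vanishes. If a row vanished somewhere in $C^\circ$, then \eqref{eq:horn} would leave every compact subset of $\TT$ near a general point of that hyperplane. This is impossible.

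(b) By iteration, it suffices to treat a facet $F$ when $n\ge2$. Let $u$ be its primitive inner normal. Positivity passes to $Z_F$ because $Z_F(x)=\lim_{t\to\infty}Z(e^{-tu}x)$. The maximization in (a) then shows that $\mu_{Z_F}$ is dominant.

The map $\mu_Z$ extends to the smooth variety with coordinate ring $\CC[x^a:u(a)\ge0]$. The boundary divisor $D_u$ of this variety is the torus of $F$, and the extension restricts there to $\mu_{Z_F}$. So the local ring of $D_u$ dominates the local ring of the hyperplane $u=0$. These are discrete valuation rings with the same fraction field, so they are equal.

Equality of the valuations shows that $u$ is a row. Equality of the residue fields shows that $\mu_{Z_F}$ is birational, with the stated inverse. In particular, the rows of $Z_F$ are the nonzero sums obtained by restricting the rows of $Z$ and adding those that become proportional.

(c) We have $h_{\{0\}}=h$. Otherwise, let $F$ be a facet of a face $F'$. By (b), the restriction of $h_F$ to $F'$ is the primitive inner normal of $F$ in $F'$. These faces $F'$ generate $C$ modulo $\spn F$, which proves the claim.
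\end{proof}

\begin{lemma}\label{lem:onto}
Suppose that $\mu_Z$ is birational and that conclusions (a) and (c) of Lemma~\ref{lem:faces} hold. Then $\mu_Z(\TT_+)=C^\circ$, and $Z$ is positive.
\end{lemma}

\begin{proof}
Write $\mu\in C^\circ$ as $\sum_{i=1}^k\beta_ia_i$, with $A=\{a_1,\ldots,a_k\}$ ordered so that $\beta_1\ge\cdots\ge\beta_k>0$. Let $F_i$ be the smallest face containing $a_1,\ldots,a_i$, and put $\gamma_i=\log(\beta_i/\beta_{i+1})\ge0$.

Each row has one sign on $C^\circ$. So it vanishes on $F_i$ exactly when it vanishes at $a_1,\ldots,a_i$. Moreover, $|\ell(\mu)|$ is within a constant factor of $\beta_i$ for the first $i$ with $\ell(a_i)\ne0$. Therefore, uniformly in $\mu$,
\begin{equation}\label{eq:trop}
\log x(\mu)=h\log\beta_1-\sum_{i<k}\gamma_ih_{F_i}+O(1).
\end{equation}

Suppose that $\log x(\mu)$ stays bounded. Evaluating \eqref{eq:trop} at $a_1$ bounds $\log\beta_1$. Evaluating it at an interior point of $C$ then bounds every $\gamma_i$ with $F_i\ne C$. So $\mu$ stays in a compact subset of $C^\circ$. The map $x:C^\circ\to\TT_+$ is thus proper. It is also open, because $\mu_Z$ is a left inverse, and so it is onto.

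Finally, \eqref{eq:trop} gives $x(\mu)^a=O(\beta_1)$ for $a\in A$, while $Z(x(\mu))=h(\mu)\ge\beta_1$. Hence $Z$ is positive.
\end{proof}

Let $n\ge2$, let $a_0$ be a vertex of $P$, and let $h'$ be the sum of the rows vanishing at $a_0$. The \emph{vertex figure} of $Z$ at $a_0$ is the following polynomial on $M_0$:
\[
Z'(x)=\sum_{a\in A:\ h'(a)=1}\frac{w_a}{w_{a_0}}\,x^{a-a_0}.
\]
We identify the dual of $M_0$ with the forms vanishing at $a_0$.

\begin{lemma}\label{lem:vertex}
If $Z$ is admissible, so is $Z'$. Its cone is the tangent cone $C'$ of $P$ at $a_0$, and its rows are the rows of $Z$ that vanish at $a_0$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:faces}(c), $h'(a)\ge1$ for $a\in A\setminus\{a_0\}$. For general $\nu\in\ker h$, formula \eqref{eq:horn} shows that
\[
y(\nu)^a:=\lim_{\epsilon\to0}\epsilon^{-h'(a)}x(a_0+\epsilon\nu)^a=\lambda^a\prod_{\ell(a_0)=0}\ell(\nu)^{\ell(a)}\prod_{\ell(a_0)\ne0}\ell(a_0)^{\ell(a)}.
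\]
At $x=x(a_0+\epsilon\nu)$ we have
\[
\sum_aw_ax^a=1,\qquad\sum_aw_ax^a(a-a_0)=\epsilon\nu.
\]
The leading terms of these equations give $w_{a_0}y(\nu)^{a_0}=1$ and $\mu_{Z'}(y(\nu))=\nu$. So $\mu_{Z'}$ is birational, with the stated rows.

Let $\alpha$ be the primitive direction of an edge of $P$ at $a_0$. Then $h'(\alpha)=1$, by the proof of Lemma~\ref{lem:faces}(c). Applying the computation above to that edge shows that $a_0+\alpha\in A$. Hence the cone of $Z'$ is $C'$.

For $\nu$ in the interior of $C'$, the point $a_0+\epsilon\nu$ lies in $C^\circ$ for small $\epsilon>0$. So conclusion (a) of Lemma~\ref{lem:faces} holds for $Z'$. The faces of $C'$ correspond to the faces of $C$ containing $a_0$, with the same forms $h_F$, so conclusion (c) holds too. Lemma~\ref{lem:onto} now shows that $Z'$ is positive.
\end{proof}

\section{Tiling Systems}\label{s:tiling}
By Lemma~\ref{lem:horn}, condition (T2) has the following equivalent form. For each hyperplane $H$,
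\begin{equation}\label{eq:match}
\sum_{\ker u_i=H}u_i-\sum_{\ker v_j=H}v_j
\end{equation}
is the row with kernel $H$, or zero if there is no such row. In particular,
\begin{equation}\label{eq:euler}
\sum_iu_i-\sum_jv_j=h.
\end{equation}
Lemma~\ref{lem:faces}(a) also shows that $\lambda\in\TT_+$ in (T2).

\begin{proof}[Proof of Proposition~\ref{prop:tiling}]
\emph{Step 1: assemblies are trees.} A \emph{tile} of type $i$ has $p_{ji}$ ports of type $j^+$ and $q_{ji}$ ports of type $j^-$, for each $j$. An \emph{assembly} is a finite nonempty collection of tiles in which every port is joined to one port of the opposite type. We view it as a graph, allowing loops and multiple edges.

By (T1), the tile counts of an assembly are $(u_i(\mu))$ for some $\mu\in C\setminus\{0\}$. The number of joints of type $j$ is then $v_j(\mu)$. By \eqref{eq:euler}, the number of tiles minus the number of joints is $h(\mu)>0$. So every connected assembly is a tree and has $h(\mu)=1$. Since $P$ is bounded, connected assemblies have bounded size.

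\emph{Step 2: a leaf.} Suppose that there is at least one identity. A \emph{cap} of port type $s$ is a finite tree of tiles with exactly one unjoined port, of type $s$. A lattice point of $C^\circ$ gives an assembly with joints of every type, and cutting a joint shows that caps of every type exist. Caps have bounded size, since a cap can be completed by a fixed cap of the opposite type.

Choose a port type $s$ whose largest cap is as small as possible. Suppose that a tile has a port of type $s$ and also some other port. Close that other port with a largest cap of the opposite type, and close the remaining ports with arbitrary caps, leaving the first port open. The result is a cap of type $s$ that is strictly larger than the largest cap of some type. This contradicts the choice of $s$. So every tile with a port of type $s$ has no other port.

If only one tile type $i$ has the port $s\in\{j^+,j^-\}$, then $u_i=v_j$, and $u_i$ occurs nowhere else in the identities. Deleting $u_i$ and the $j$th identity preserves (T1) and (T2). We repeat this as long as possible. Eventually either two tile types have the port $s$, or no identities remain. In the latter case there are $n\ge2$ tile types, and we choose any two. Call the two types $1$ and $2$.

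The vector $(1,-1,0,\ldots,0)$ solves the equations in (T1). These equations have a strictly positive solution, so all their real solutions come from $M_\RR$. We obtain a rational vector $\alpha$ with
\[
u_1(\alpha)=1,\qquad u_2(\alpha)=-1,\qquad u_i(\alpha)=0\ \ (i>2),\qquad v_j(\alpha)=0\ \ \text{for all }j.
\]
In particular $h(\alpha)=0$.

\emph{Step 3: the binomial step.} Choose an integer $k\ge1$ with $k\alpha\in M$. By (T2), $x^{k\alpha}$ is a constant multiple of $(u_1/u_2)^k$, so it is a $k$th power in $\CC(\TT)$. Hence $\alpha\in M$, and $cx(\mu)^\alpha=u_1(\mu)/u_2(\mu)$ for some $c>0$.

Put $M^-=M\cap\ker u_1$ and $m=u_1+u_2$, so that $M=M^-\oplus\ZZ\alpha$. By (T1), the projection $\mu\mapsto\mu^-=\mu-u_1(\mu)\alpha$ maps $C$ into $C$. So $F=C\cap\ker u_1$ is a facet. The projection replaces $u_2(\mu)$ by $m(\mu)$ and leaves unchanged all the $v_j$ and all the $u_i$ with $i>2$. By (T2) and Lemma~\ref{lem:faces}(b), the inverse $x_F$ of $\mu_{Z_F}$ satisfies
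\[
x_F(\mu^-)^a=x(\mu)^a\Bigl(\frac{m(\mu)}{u_2(\mu)}\Bigr)^{m(a)}=x(\mu)^a\bigl(1+cx(\mu)^\alpha\bigr)^{m(a)},\qquad a\in M^-.
\]
Now $Z(x(\mu))=h(\mu)=h(\mu^-)=Z_F(x_F(\mu^-))$, which is \eqref{eq:step}. The form $m$ is nonnegative on $F$. It is nonzero on $M^-$ because $m\ne0$ and $m(\alpha)=0$.
\end{proof}

We next recall the standard theory of presentations of the monoid $S$ \citep{rosales1999}. A \emph{word} is a multiset of generators. A \emph{relation} is a pair of distinct words with the same sum, which is called its \emph{degree}. A \emph{presentation} consists of generators and relations such that any two words with the same sum are connected by substitutions from the relations.

The monoid $S$ has a unique minimal generating set, its Hilbert basis. For $s\in S$, form the graph on the words in this basis with sum $s$, joining two words if they share a letter. A set of relations is an irredundant presentation on the Hilbert basis exactly when, for each $s$, its relations of degree $s$ form a spanning tree on the components of this graph. We call such a presentation \emph{minimal}. Two consequences follow.
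\begin{itemize}
\item The multiset of degrees is the same for all minimal presentations.
\item Keeping the generators and relations that vanish at a vertex $a$ of $P$ gives a minimal presentation of $S_a=\{\ell\in S:\ell(a)=0\}$.
\end{itemize}

\begin{lemma}\label{lem:chain}
If $Z$ is a chain polynomial, then every minimal presentation of $S$ is a tiling system, with the generators as the $u_i$ and the degrees of the relations as the $v_j$.
\end{lemma}

\begin{proof}
Every presentation satisfies (T1). For (T2), we first build one presentation by induction, starting from the single generator $h$ when $n=1$.

In \eqref{eq:step}, let $y$ be the coordinate along $\alpha$, and extend forms on $M^-$ by zero on $\alpha$. The cone $C$ is given by $\mu^-\in C^-$ and $0\le y\le m$, where $C^-$ is the cone of $Z^-$. Every element of $S$ is therefore uniquely of the form $s+ky$ with $k\ge0$, or $s+k(m-y)$ with $k\ge1$, where $s$ lies in the monoid of $Z^-$. So we obtain a presentation of $S$ by adding the generators $y$ and $m-y$, together with one relation of degree $m$ that equates their sum to a word in earlier generators.

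Differentiating \eqref{eq:step} gives
\[
cx^\alpha=\frac{y}{m-y},\qquad x^a=x^-(\mu^-)^a\Bigl(\frac{m-y}{m}\Bigr)^{m(a)}\quad(a\in M^-),
\]
where $x^-$ is the inverse for $Z^-$. Thus this presentation satisfies (T2). It has $n$ more generators than relations.

If a generator $u$ is a sum of other generators, then some relation has the one-letter word $u$ as a side. Eliminating $u$ by this relation removes a generator and a relation of the same degree, which preserves (T2). We end with a presentation on the Hilbert basis that still has $n$ more generators than relations. It is irredundant, because its relations must span all linear relations among the generators. All minimal presentations have the same degrees, so they all satisfy (T2).
\end{proof}

\section{Irreducible Polynomials}
Irreducibility is always meant in the ring $\CC[M]$.

\begin{lemma}\label{lem:summand}
Let $Z$ be admissible and irreducible, with $n\ge2$. Let $Q$ be a lattice polytope in $\ker h$ whose normal fan is refined by that of $P$. Then $Q$ is a translate of $kP$ for some integer $k\ge0$.
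\end{lemma}

\begin{proof}
Let $X$ be a smooth projective toric variety with torus $\TT_0=\Hom(M_0,\CC^*)$ whose fan refines the normal fan of $P$. Let $L_P$ and $L_Q$ be the line bundles of the two polytopes.

At a point $x\in X$, the vector $(x^a)_{a\in A}$ is defined up to a scalar. Its nonzero entries are those on the face $F$ determined by the orbit of $x$. Since every $Z_F$ is nonzero, the section $Z$ of $L_P$ vanishes identically on no orbit. Its zero divisor $D$ is therefore reduced and irreducible. On $X\setminus D$, define the continuous functions
\[
\phi(x)=\log\frac{\sum_aw_a|x^a|}{\bigl|\sum_aw_ax^a\bigr|},\qquad
\delta(x)=\frac{\sum_aw_ax^a\,a}{\sum_aw_ax^a}-\frac{\sum_aw_a|x^a|\,a}{\sum_aw_a|x^a|}.
\]
The sum $\sum_aw_a|x^a|$ is positive because every $Z_F$ is positive. So $\phi\to\infty$ near $D$, and the sublevel sets of $\phi$ are compact. For $\xi$ in the Lie algebra of $\TT_0$,
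\begin{equation}\label{eq:deriv}
\frac{d}{dt}\,\phi(e^{t\xi}x)=-\operatorname{Re}\,\langle\delta(e^{t\xi}x),\xi\rangle.
\end{equation}

\emph{Step 1: the zeros of $\delta$.} Suppose that $\delta(x)=0$. Rescale $(x^a)$ and $(|x^a|)$ so that both denominators in $\delta$ equal $1$. This gives two points of the torus of $F$ with the same image under $\mu_{Z_F}$. The second point is positive, so that image lies in $F^\circ$ by Lemma~\ref{lem:onto}. By Lemmas~\ref{lem:horn} and~\ref{lem:faces}(a), the two points coincide.

Hence $\phi(x)=0$, and all monomials with exponents in $M_0\cap\spn F$ are positive at $x$. Let $g$ be the section $\sum_qx^q$ of $L_Q$, where $q$ runs over the vertices of $Q$. The terms of $g$ that are nonzero at $x$ lie on a face of $Q$ whose directions are contained in $\spn F$. Their ratios are positive, so $g(x)\ne0$.

By \eqref{eq:deriv}, $\delta$ vanishes at every minimizer of $\phi$. It follows that $\phi\ge0$ and
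\[
\{\phi=0\}=\{\delta=0\}\subseteq\{g\ne0\}.
\]
By compactness, $g$ has no zeros on $\{\phi\le\epsilon\}$ for some $\epsilon>0$.

\emph{Step 2: the deformation.} Use a basis to identify $M_0$ with its dual, and put
\[
\xi(x)=\max\{0,\phi(x)-\epsilon/2\}\,\overline{\delta(x)},\qquad f_t(x)=e^{t\xi(x)}x.
\]
Fix $R>\epsilon$. The function $\delta$ is bounded away from zero on the compact set $\{\epsilon/2\le\phi\le R\}$. By \eqref{eq:deriv} and uniform continuity, there is $t_0>0$ such that on this set, for $0\le t\le t_0$,
\[
\frac{d}{dt}\,\phi(f_t(x))\le-\tfrac12\bigl(\phi(x)-\epsilon/2\bigr)|\delta(x)|^2.
\]
Thus $f_{t_0}$ is a self-map of $\{\phi\le R\}$ that is homotopic to the identity. It never increases $\phi$, and it decreases $\phi$ by at least a fixed amount where $\phi\ge\epsilon$. Some iterate therefore has its image in $\{\phi\le\epsilon\}$, where $g$ trivializes $L_Q$. So $L_Q$ is topologically trivial on $\{\phi\le R\}$ for every $R$.

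\emph{Step 3: conclusion.} The variety $X\setminus D$ has the homotopy type of a finite complex, so $c_1(L_Q)$ vanishes in $H^2(X\setminus D;\ZZ)$. Since $D$ is irreducible, its class generates the kernel of $H^2(X;\ZZ)\to H^2(X\setminus D;\ZZ)$. Since $\operatorname{Pic}X=H^2(X;\ZZ)$, we get $L_Q\cong L_P^{k}$ for an integer $k$. Comparing support functions proves the lemma.
\end{proof}

\begin{lemma}\label{lem:irred}
Let $Z$ be admissible and irreducible, with $n\ge2$. If all its vertex figures are chain polynomials, then $Z$ has a tiling system.
\end{lemma}

\begin{proof}
\emph{Step 1: every row vanishes at a vertex.} Suppose that a row $\ell$ is nonzero at every vertex of $P$. Then
\[
f(x)=\ell(\mu_Z(x))=\sum_aw_a\ell(a)x^a
\]
has Newton polytope $P$. By Lemma~\ref{lem:summand}, $P$ is not a Minkowski sum of two lattice polytopes of positive dimension. So $f$ is irreducible.

Substitute $\mu=\mu_Z(x)$ in \eqref{eq:horn} and take orders along $f$. This gives
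\[
\sum_{\ell'\in B}\ord_f(\ell'\circ\mu_Z)\,\ell'=0.
\]
Hence $f$ divides $\ell'\circ\mu_Z$ for some other row $\ell'$. The Newton polytope of $\ell'\circ\mu_Z$ is contained in $P$, so the quotient is a constant. Since $A$ spans $M_\RR$, the rows $\ell$ and $\ell'$ are proportional, a contradiction.

\emph{Step 2: condition (T2).} Take a minimal presentation of $S$. Keep only the generators $u_i$, and the relations with degrees $v_j$, that vanish at some vertex of $P$. The retained relations involve only retained generators. For each vertex $a$, the retained data that vanish at $a$ form a minimal presentation of $S_a$, which is the monoid of the vertex figure.

Lemmas~\ref{lem:vertex} and~\ref{lem:chain} show that \eqref{eq:match} has the required value for every hyperplane containing a vertex. For any other hyperplane, \eqref{eq:match} is an empty sum, and there is no row by Step~1. This proves (T2).

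\emph{Step 3: condition (T1).} The retained generators include the facet normals of $C$. So it suffices to show that every rational solution $(t_i)$ of the retained equations has the form $(u_i(\mu))$ for some $\mu\in M_\RR$.

For each vertex $a$, the assignment $u_i\mapsto t_i$ extends to a linear function on the facet of the dual cone $C^*$ spanned by $S_a$. These functions agree on common faces, since each proper face is spanned by the retained generators that it contains. The boundary of $C^*$ projects bijectively onto $N_\RR/\RR h$, and its faces map to the cones of the normal fan of $P$. We thus obtain a rational piecewise linear function $\psi$ on that fan.

After multiplying $\psi$ by a positive integer and adding a large multiple of the support function of $P$, we obtain the support function of a lattice polytope $Q$ as in Lemma~\ref{lem:summand}. So $\psi$ is a linear function plus a multiple of $\ell\mapsto\min_P\ell-\ell(a_0)$, where $a_0$ is a fixed vertex. On the boundary of $C^*$ we have $\min_P\ell=0$. There $\psi$ is the restriction of a single linear function on $N_\RR$, which is the required $\mu$.
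\end{proof}

\section{Reducible Polynomials and the Induction}\label{s:reducible}
Let $\vol(Z)$ be the normalized volume of $P$ with respect to $M_0$. It is a positive integer, equal to $1$ when $n=1$. We use the following theorem of \citet[Theorem~1]{huh2013}.

\begin{quote}
\emph{Let $U$ be a smooth irreducible closed subvariety of $(\CC^*)^k$, with coordinate functions $\varphi_1,\ldots,\varphi_k$. For general $s\in\CC^k$, the form $\sum_is_i\,d\log\varphi_i$ has exactly $(-1)^{\dim U}\chi(U)$ zeros on $U$, where $\chi$ is the Euler characteristic.}
\end{quote}

\begin{lemma}\label{lem:red}
Let $Z$ be admissible and not irreducible, with $n\ge2$. If every admissible polynomial of smaller volume is a chain polynomial, then $Z$ has a tiling system.
\end{lemma}

\begin{proof}
Fix a vertex $a_0$, and use coordinates $x_0=x^{a_0}$ and $z\in\TT_0=\Hom(M_0,\CC^*)$. Put $d=n-1$, and write
\[
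Z=x_0\prod_{i=1}^rg_i(z)^{k_i}
\]
with pairwise nonassociate irreducible $g_i$. Let $Q_i$ be the Newton polytope of $g_i$.

\emph{Step 1: the factors are real and positive.} Since $Z(x(\mu))=h(\mu)$, the function $g_i(x(\mu))$ has neither zeros nor poles off the hyperplanes of $h$ and the rows. It is therefore a constant times a Laurent monomial in these real forms. Substituting $\mu=\mu_Z(x)$ shows that $g_i$ is a constant multiple of a real polynomial. So we may take every $g_i$ real, and positive at positive points.

At positive points, each $g_i$ is at most a constant times $\max_{q\in Q_i}z^q$. Positivity of $Z$ gives the reverse bound for $\prod_ig_i^{k_i}$, and hence for each factor. Therefore the \emph{Cayley polynomial}
\[
\tilde Z(z,y)=\sum_{i=1}^ry_i\,g_i(z)
\]
on the lattice $\tilde M=M_0\oplus\ZZ^r$ is positive. Its support spans $\tilde M_\RR$. Write $h_1,\ldots,h_r$ for the last $r$ coordinates on $\tilde M$.

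\emph{Step 2: $\tilde Z$ is admissible.} Let $\nabla$ denote the gradient in $\log z$. For $\kappa\ne0$, the equation $\mu_Z(x)=\kappa a_0+\nu$ reads
\begin{equation}\label{eq:crit1}
x_0\prod_ig_i^{k_i}=\kappa,\qquad\kappa\sum_ik_i\nabla\log g_i=\nu.
\end{equation}
For nonzero $\kappa_i$, the equation $\mu_{\tilde Z}(z,y)=(\nu,\kappa_1,\ldots,\kappa_r)$ reads
\begin{equation}\label{eq:crit2}
y_ig_i=\kappa_i\quad(i\le r),\qquad\sum_i\kappa_i\nabla\log g_i=\nu.
\end{equation}

Let $U=\{z\in\TT_0:\prod_ig_i(z)\ne0\}$. It has two closed embeddings into tori, given by $(z,\prod_ig_i^{k_i})$ and by $(z,g_1,\ldots,g_r)$. By Huh's theorem, both \eqref{eq:crit1} and \eqref{eq:crit2} have $(-1)^d\chi(U)$ solutions for general data. This number is one for \eqref{eq:crit1}. Hence $\mu_{\tilde Z}$ is birational.

\emph{Step 3: the volume decreases.} For $\beta\in\ZZ_{\ge0}^r$ with $|\beta|=d$, let $V_\beta$ be the normalized mixed volume in which $Q_i$ is repeated $\beta_i$ times. Expanding the volume of a Minkowski sum, and integrating over the simplex of convex weights, gives
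\[
\vol(Z)=\sum_\beta\binom d\beta k^\beta V_\beta,\qquad\vol(\tilde Z)=\sum_\beta V_\beta.
\]

If $r=1$, then $k_1\ge2$, and the second number is smaller. If $r\ge2$, then $d\ge2$, because for $d=1$ we have $r=-\chi(U)=1$. No $Q_i$ is a point, and the edges of the $Q_i$ span $\ker h$. By basis exchange, there are $d$ independent edge directions taken from at least two different $Q_i$. The corresponding $\beta$ has $V_\beta>0$ and $\binom d\beta>1$.

In all cases $\vol(\tilde Z)<\vol(Z)$, so $\tilde Z$ is a chain polynomial.

\emph{Step 4: restriction.} By Lemma~\ref{lem:chain}, a minimal presentation of the monoid of $\tilde Z$ is a tiling system $(\tilde u_l),(\tilde v_j)$. Define
\[
\iota:M\to\tilde M,\qquad\iota(\kappa a_0+\nu)=(\nu,k_1\kappa,\ldots,k_r\kappa).
\]
The cone of $\tilde Z$ is $\tilde C=\{(\nu,\kappa_1,\ldots,\kappa_r):\kappa_i\ge0,\ \nu\in\sum_i\kappa_iQ_i\}$. So $C=\iota^{-1}(\tilde C)$ and $\iota(C^\circ)\subseteq\tilde C^\circ$.

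Take as the forms $u$ the pullbacks $\tilde u_l\circ\iota$, together with $h$. They are nonzero and nonnegative on $C$. Keep all the identities of $\tilde Z$, pulled back by $\iota$. Each $h_i$ is nonnegative on $\tilde C$, so it is the sum of a word in the $\tilde u_l$. For each $i$, add the identity of degree $k_ih$ that equates the pullback of this word to $k_i$ copies of $h$. The new equations select exactly the points of $\tilde C$ in the image of $\iota$, so (T1) holds.

For $\mu\in C^\circ$, let $\tilde x=(z,y)$ solve \eqref{eq:crit2} at $\iota(\mu)$. Then the same $z$ solves \eqref{eq:crit1}, with $x_0=\kappa\prod_i\{y_i/(k_i\kappa)\}^{k_i}$. Therefore
\[
x(\mu)^a=\tilde x^{\,\iota(a)}\;h(\mu)^{h(a)}\Big/\prod_{i=1}^r\bigl(k_ih(\mu)\bigr)^{k_ih(a)}.
\]
Substituting (T2) for $\tilde Z$ gives (T2) for $Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
We use induction on the pair $(\vol(Z),n)$, ordered lexicographically. For $n=1$ the statement is immediate, so let $n\ge2$.

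The polytope $P$ contains a lattice pyramid over each of its facets. It also contains a lattice pyramid of height one over a translate of the polytope of each vertex figure. So facets and vertex figures have volume at most $\vol(Z)$, and they have rank $n-1$. They are admissible by Lemmas~\ref{lem:faces} and~\ref{lem:vertex}, and hence they are chain polynomials.

Now $Z$ has a tiling system, by Lemma~\ref{lem:irred} if it is irreducible and by Lemma~\ref{lem:red} otherwise. By Proposition~\ref{prop:tiling}, $Z$ arises from one of its facets by the step \eqref{eq:step}. So $Z$ is a chain polynomial.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Bishop et~al.(1975)]{bishop1975} Bishop, Y.~M.~M., S.~E. Fienberg, and P.~W. Holland (1975). \emph{Discrete Multivariate Analysis: Theory and Practice}. MIT Press.

\bibitem[Clarke and Cox(2020)]{clarke2020} Clarke, P. and D.~A. Cox (2020). Moment maps, strict linear precision, and maximum likelihood degree one. \emph{Advances in Mathematics} 370.

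\bibitem[Coons and Sullivant(2021)]{coons2021} Coons, J.~I. and S.~Sullivant (2021). Quasi-independence models with rational maximum likelihood estimator. \emph{Journal of Symbolic Computation} 104.

\bibitem[Cox et~al.(2011)]{cox2011} Cox, D.~A., J.~B. Little, and H.~K. Schenck (2011). \emph{Toric Varieties}. American Mathematical Society.

\bibitem[Dais et~al.(2001)]{dais2001} Dais, D.~I., C.~Haase, and G.~M. Ziegler (2001). All toric local complete intersection singularities admit projective crepant resolutions. \emph{Tohoku Mathematical Journal} 53.

\bibitem[Davies et~al.(2023)]{davies2023} Davies, I., E.~Duarte, I.~Portakal, and M.-\c{S}. Sorea (2023). Families of polytopes with rational linear precision in higher dimensions. \emph{Foundations of Computational Mathematics} 23.

\bibitem[Douthitt and Oxley(2023)]{douthitt2023} Douthitt, J.~D. and J.~Oxley (2023). Chordal matroids arising from generalized parallel connections. arXiv:2306.07514.

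\bibitem[Duarte et~al.(2021)]{duarte2021} Duarte, E., O.~Marigliano, and B.~Sturmfels (2021). Discrete statistical models with rational maximum likelihood estimator. \emph{Bernoulli} 27.

\bibitem[Fischer et~al.(1997)]{fischer1997} Fischer, K.~G., W.~Morris, and J.~Shapiro (1997). Affine semigroup rings that are complete intersections. \emph{Proceedings of the American Mathematical Society} 125.

\bibitem[Garcia-Puente and Sottile(2010)]{garcia2010} Garcia-Puente, L.~D. and F.~Sottile (2010). Linear precision for parametric patches. \emph{Advances in Computational Mathematics} 33.

\bibitem[Geiger et~al.(2006)]{geiger2006} Geiger, D., C.~Meek, and B.~Sturmfels (2006). On the toric algebra of graphical models. \emph{Annals of Statistics} 34.

\bibitem[Gelfand et~al.(1994)]{gkz1994} Gelfand, I.~M., M.~M. Kapranov, and A.~V. Zelevinsky (1994). \emph{Discriminants, Resultants, and Multidimensional Determinants}. Birkh\"auser.

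\bibitem[Graf von Bothmer et~al.(2010)]{bothmer2010} Graf von Bothmer, H.-C., K.~Ranestad, and F.~Sottile (2010). Linear precision for toric surface patches. \emph{Foundations of Computational Mathematics} 10.

\bibitem[Haberman(1974)]{haberman1974} Haberman, S.~J. (1974). \emph{The Analysis of Frequency Data}. University of Chicago Press.

\bibitem[Huh(2013)]{huh2013} Huh, J. (2013). The maximum likelihood degree of a very affine variety. \emph{Compositio Mathematica} 149.

\bibitem[Huh(2014)]{huh2014} Huh, J. (2014). Varieties with maximum likelihood degree one. \emph{Journal of Algebraic Statistics} 5.

\bibitem[Kapranov(1991)]{kapranov1991} Kapranov, M.~M. (1991). A characterization of $A$-discriminantal hypersurfaces in terms of the logarithmic Gauss map. \emph{Mathematische Annalen} 290.

\bibitem[Nakajima(1986)]{nakajima1986} Nakajima, H. (1986). Affine torus embeddings which are complete intersections. \emph{Tohoku Mathematical Journal} 38.

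\bibitem[Rosales and Garc\'ia-S\'anchez(1999)]{rosales1999} Rosales, J.~C. and P.~A. Garc\'ia-S\'anchez (1999). \emph{Finitely Generated Commutative Monoids}. Nova Science.

\bibitem[Zhou and Zhang(2026)]{zhou2026} Zhou, S. and K.~Zhang (2026). Binary expansion group intersection network. arXiv:2603.24763.
\end{thebibliography}
\end{document}
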